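# The Limits of the Lag–Noise Trade-off in Weight Averaging under Optimizer Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging checkpoints before post-training quantization (PTQ) removes noise at the cost of lag. Wang et al. (2026) derived the Pareto-optimal kernels for this trade-off, called LNWA, assuming that the noise in different checkpoints is uncorrelated. We determine how far these kernels can be improved when the noise is generated by an optimizer on a quadratic. For SGD, no kernel improves their PTQ error by more than a factor 3/2, or that of the exponential moving average by more than 9/8. For heavy-ball momentum with memory $\kappa=1/(1-\beta)$, optimally tuned LNWA loses a worst-case factor $\Theta(\kappa^{4/3})$. We then find the limit for any replacement. The best family with $N$ candidate kernels per octave of lag loses $\Theta\big((1+\log\kappa/\log\log(16N))^2\big)$, even when an oracle selects the candidate. A constant loss therefore requires $\exp(\kappa^{\Omega(1)})$ candidates. Finally, we find the exact leading constant in the lag that a single kernel needs to match the frontier of every Hessian.

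## 1 Introduction

A language model is usually quantized after training, and averaging late checkpoints can improve the quantized model (Catalan-Tatjer et al., 2026). An averaging kernel $\boldsymbol w$ returns

$$
\boldsymbol\theta_T^{\boldsymbol w}=\sum_{d\ge0}w_d\boldsymbol\theta_{T-d},\qquad w_d\ge0,\quad\sum_dw_d=1 .
$$

Wang et al. (2026) describe a kernel by its lag $m(\boldsymbol w)=\sum_d d\,w_d$ and its noise factor $R(\boldsymbol w)=\sum_dw_d^2$. They prove that the Pareto-optimal kernels are affine and nonincreasing on a prefix of the window. This family, LNWA, includes uniform averaging (LAWA), linear weighting (WMA) and the last iterate.

The factor $R$ measures retained noise when checkpoints are uncorrelated, which is their Assumption A.1. Consecutive iterates do not satisfy it. Sparse saving makes it approximately true, but sparse saving is itself a choice of kernel and may be a poor one. This raises two questions. How much better than LNWA can a kernel be under the noise that an optimizer produces? How much of that gain can be obtained by tuning a family designed without knowing the Hessian?

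We answer both in a stationary quadratic model, using the PTQ error of Wang et al. The *gap* of a family is the worst-case ratio between the error of its best member and that of the best kernel. Our contributions are as follows.

1. **For SGD, little improvement is possible.** The gap of LNWA is at most $3/2$, and that of the exponential moving average (EMA) is at most $9/8$ (Theorem 4.1).
2. **With momentum, a polynomial improvement is possible.** The gap of LNWA is $\Theta(\kappa^{4/3})$. The lower bound covers every nonincreasing kernel at every checkpoint spacing (Theorem 4.2).
3. **We determine the best gap of any family.** Theorem 4.3, our main result, gives matching bounds for every momentum $\beta\ge1/2$ and every number of candidates. Theorem 4.4 gives the exact leading constant when there is no tuning.

## 2 Related Work

**Weight averaging.** Iterate averaging is asymptotically efficient (Polyak and Juditsky, 1992). At finite lag, Ousherovitch and Wang (2026) optimize a mixture of LAWA and the last iterate, and Wang et al. (2026) optimize over all kernels for uncorrelated noise. Shen and Li (2026) characterize minimax averaging for finite-horizon SGD. They also certify a setting in which unrestricted weights beat monotone weights by at least 1.75%. We compare with the best kernel on each instance. Under this criterion the loss from monotonicity is unbounded, and we determine its order.

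**Momentum and correlated noise.** The efficiency of the sample mean under correlated noise is a classical subject (Chipman et al., 1968; Adenstedt, 1974). Samuelson and Jovanović (2024) study averaging for momentum methods. Suvorikova et al. (2026) show that the uniform average of heavy-ball iterates has inflated variance in the stiffest direction. Theorem 4.2(i) uses the same direction, but treats all monotone kernels and compares them with a better kernel.

**Delay and attenuation.** That attenuation costs delay goes back to Bode (1945). For nonnegative random variables, Margolus and Levitin (1998) bound the first zero of the characteristic function in terms of the mean. Boixo, Knill and Somma (2009) show that a stopband forces a mean logarithmic in the attenuation, and they amplify attenuation by repeated convolution. A recent preprint (arXiv:2612.33926) extends their bound to finite intervals and addresses its sharpness.

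Lemmas A.1 and A.5 are versions of these known inequalities. We claim neither them nor the sharpness of the bare stopband bound as new. Our problem also involves a competitor that knows the noise spectrum, and a family that can be tuned to it.

## 3 Preliminaries

**Notation.** A kernel is a probability sequence on $\{0,1,\dots\}$ with finite lag. Ages count optimizer steps. The transfer function of $\boldsymbol w$ is $W(z)=\sum_dw_dz^d$, and likewise for other letters. Multiplying transfer functions convolves kernels and adds their lags. The last iterate is $\boldsymbol e_0$. LAWA on $q$ points and EMA of lag $a$ are

$$
L_q(z)=\frac1q\sum_{d<q}z^d,\qquad E_a(z)=\frac1{1+a-az}.
$$

Integrals over $\omega\in[-\pi,\pi]$ use the measure $d\omega/2\pi$, with transfer functions evaluated at $e^{i\omega}$. We write $\|F\|^2=\int|F|^2$. The letters $c,C$ denote positive absolute constants.

**Definition 3.1 (Optimizer Noise).** Let $\boldsymbol\theta_t=\boldsymbol\mu_t+\boldsymbol\epsilon_t$, where $\boldsymbol\mu_{T-d}=\boldsymbol\mu_T-d\boldsymbol v$ and $\boldsymbol\epsilon_t$ is the stationary solution of

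$$
\boldsymbol\epsilon_{t+1}=\boldsymbol\epsilon_t-\eta(\boldsymbol H\boldsymbol\epsilon_t+\boldsymbol\xi_t)+\beta(\boldsymbol\epsilon_t-\boldsymbol\epsilon_{t-1}).
$$

Here $0\le\beta<1$, and $0\prec\eta\boldsymbol H\prec2(1+\beta)\boldsymbol I$ is the stability condition. The $\boldsymbol\xi_t$ are i.i.d. and centered, with covariance commuting with $\boldsymbol H$. Put $\kappa=1/(1-\beta)$.

This is the steady state of heavy-ball SGD on a quadratic whose minimizer moves with velocity $\boldsymbol v$. Constant progress is the case in which the scalar lag of Wang et al. is exact.

**Definition 3.2 (PTQ Error).** For a calibration matrix normalized so that $\boldsymbol G\succeq\boldsymbol I$, and a precision coefficient $\gamma_b\ge0$, let

$$
\mathcal E_b(\boldsymbol w)=\tfrac12\mathbb E\|\boldsymbol\theta_T^{\boldsymbol w}-\boldsymbol\mu_T\|_{\boldsymbol G}^2+\gamma_b\,\mathbb E\|\boldsymbol\theta_T^{\boldsymbol w}\|_2^2,\qquad\chi=1+2\gamma_b .
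$$

Wang et al. derive this expression, with $\gamma_b\propto(2^b-1)^{-2}$, for dithered two-stage GPTQ without clipping. Their rounding calculation conditions on $\boldsymbol\theta_T^{\boldsymbol w}$, so temporal correlation does not affect it. We take the expression as our objective.

An eigenvalue $h$ of $\boldsymbol H$ defines a *mode* $p=\eta h/(1+\beta)\in(0,2)$. The noise retained in that mode is proportional to

$$
V_p(\boldsymbol w)=\|W/A_p\|^2,\qquad A_p(z)=1-(1+\beta)(1-p)z+\beta z^2 .
$$

Different modes are uncorrelated, so

$$
\mathcal E_b(\boldsymbol w)=\mathcal B(m(\boldsymbol w))+V(\boldsymbol w),\qquad
\mathcal B(m)=\tfrac12m^2\|\boldsymbol v\|_{\boldsymbol G}^2+\gamma_b\|\boldsymbol\mu_T-m\boldsymbol v\|_2^2,
\tag{1}
$$

where $V$ is a finite nonnegative combination of the $V_p$. Conversely, taking $\boldsymbol G=\boldsymbol I$ and $\boldsymbol\mu_T=\boldsymbol0$ realizes every such $V$ together with any $\mathcal B(m)=am^2$, $a\ge0$. For SGD with $p=1$ we recover $V_p=R$.

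**Definition 3.3 (Gap of a Family).** Fix $\beta$ and $\gamma_b$. For a family $\mathcal F$ of kernels, $\operatorname{Gap}(\mathcal F)$ is the infimum of all $\Gamma$ with the following property. For every instance, in any dimension, and every kernel $\boldsymbol w$, some $\boldsymbol u\in\mathcal F$ satisfies $\mathcal E_b(\boldsymbol u)\le\Gamma\,\mathcal E_b(\boldsymbol w)$.

The member $\boldsymbol u$ may depend on the whole instance, so the family is tuned by an oracle. The gap is always at least 1.

## 4 Limits of the Lag–Noise Trade-off

We first treat SGD (Section 4.1) and then measure the loss of LNWA under momentum (Section 4.2). Sections 4.3 and 4.4 determine how much of this loss can be recovered with and without tuning. All proofs are in Appendix A.

### 4.1 SGD leaves only a constant factor

In an SGD mode, the optimizer convolves the kernel with a geometric distribution. The result is again a kernel, so the bound for uncorrelated noise applies to it.

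**Theorem 4.1 (Constant Gap for SGD).** *Let $\beta=0$ and $\eta\boldsymbol H\preceq\boldsymbol I$. Let $\boldsymbol w$ be any kernel, and let $\boldsymbol w^{\rm EMA}$ and $\boldsymbol w^{\rm LNWA}$ be EMA and LNWA kernels on consecutive iterates with the same lag as $\boldsymbol w$. At every precision,*

$$
\mathcal E_b(\boldsymbol w^{\rm EMA})\le\tfrac98\,\mathcal E_b(\boldsymbol w),\qquad
\mathcal E_b(\boldsymbol w^{\rm LNWA})\le\tfrac32\,\mathcal E_b(\boldsymbol w).
$$

*The constant $9/8$ in this comparison is best possible.*

Thus full knowledge of the Hessian, the noise and the precision can remove at most one ninth of the error of a tuned EMA.

### 4.2 Momentum creates a polynomial gap

From now on $\beta\ge1/2$. Let $\mathcal D$ consist of all kernels $W(z)=Y(z^\ell)$, where $\ell\ge1$ is the checkpoint spacing and $Y$ has nonincreasing coefficients. It contains LNWA with every window, spacing and trade-off parameter. It also contains EMA and mixtures of LAWA with the last iterate.

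**Theorem 4.2 (Gap of Monotone Kernels).**

**(i) Example.** *Let $\eta h=(1+\sqrt\beta)^2$ and $q\ge1$. The kernel*

$$
W^\circ(z)=\Big(\frac{1+\sqrt\beta z}{1+\sqrt\beta}\Big)^2L_q(z)
$$

*uses $q+2$ checkpoints and has lag below $(q+1)/2$. Every $\boldsymbol w\in\mathcal D$ satisfies $V_p(\boldsymbol w)\ge q\kappa\beta^{m(\boldsymbol w)}\,V_p(\boldsymbol w^\circ)$.*

**(ii) Long windows.** *For every integer $q\ge2\kappa$, there are a mode $p$ and a kernel $\boldsymbol w^\circ$ of lag below $(q+1)/2$ such that $V_p(\boldsymbol w)\ge\frac15\kappa^2V_p(\boldsymbol w^\circ)$ for all $\boldsymbol w\in\mathcal D$ of lag at most $(q+1)/2$.*

**(iii) Exact order.** *At every precision,*

$$
\tfrac1{10}\kappa^{4/3}\le\operatorname{Gap}(\mathcal D)\le\operatorname{Gap}(\mathrm{LNWA})\le C\chi\,\kappa^{4/3}.
$$

The mode in (i) is the stiffest direction under Polyak's classical tuning. For a concrete case, take $\beta=0.9$ and ten consecutive checkpoints. Every LNWA kernel has lag at most $4.5$. It therefore retains at least $80\cdot0.9^{4.5}>49$ times the noise of $\boldsymbol w^\circ$, which uses the same checkpoints and has less lag than LAWA.

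### 4.3 The number of candidates determines the best gap

The kernel $\boldsymbol w^\circ$ is built from the Hessian. In practice one fixes a family and selects from it on validation data. We measure a family by the number of distinguishable candidates it offers at each scale.

**Definition 4.1 (Size of a Family).** For $i\ge0$, the $i$th *octave* of $\mathcal F$ consists of its members with lag in $[2^i-1,\,2^{i+1}-1)$. The family has *size at most $N$* if each octave has a subset of at most $N$ kernels that is $1/\kappa$-dense in it for the $\ell_1$ distance.

**Theorem 4.3 (Optimal Gap of a Tuned Family).** *For all $\beta\in[1/2,1)$, $N\ge1$ and $\gamma_b\ge0$,*

$$
c\Big(1+\frac{\log\kappa}{\log\log(16N)}\Big)^2
\le\inf_{\mathcal F\text{ of size}\le N}\operatorname{Gap}(\mathcal F)
\le C\chi\Big(1+\frac{\log\kappa}{\log\log(16N)}\Big)^2 .
$$

*The upper bound is attained by an explicit family that has at most $N$ members per octave and does not depend on the precision.*

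The theorem has three consequences.

- One candidate per octave already reduces the gap from order $\kappa^{4/3}$ to order $\log^2\kappa$. It suffices to cascade about $\log_2\kappa$ EMAs and average two adjacent outputs.
- Ordinary tuning adds very little. A family with boundedly many parameters in $[0,1]$ per octave, entering in a $\kappa^{O(1)}$-Lipschitz way, has size $\kappa^{O(1)}$. Its gap is $\Omega\big((\log\kappa/\log\log\kappa)^2\big)$.
- At fixed precision, a bounded gap is attainable if and only if $N\ge\exp(\kappa^{\Omega(1)})$. For SGD, the one-parameter EMA family was enough.

The lower bound comes from an asymmetry. A kernel that knows $k$ separated resonant frequencies can cancel all of them with lag $O(\log k)$. A prescribed kernel of lag below $c\log\kappa$ suppresses $k$ random resonances with probability at most $2^{-k}$. About $\log_2N$ resonances therefore defeat all short candidates at once.

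### 4.4 The exact price of a single kernel

Without tuning we can identify the constant. Fix $\varepsilon>0$. Let $m^\star(m,\beta)$ be the infimum of the lags of kernels $\boldsymbol u$ such that

$$
V_p(\boldsymbol u)\le(1+\varepsilon)V_p(\boldsymbol w)\quad\text{for all }p\in(0,2)\text{ and all }\boldsymbol w\text{ with }m(\boldsymbol w)\le m .
\tag{2}
$$

Such a kernel nearly matches the least noise attainable at lag $m$, for every Hessian at once.

**Theorem 4.4 (Lag of a Universal Kernel).** *As $Q=\kappa/m\to\infty$, uniformly over integers $m\ge1$,*

$$
m^\star(m,\beta)=\frac1{2\pi}\cot\Big(\frac\pi{4m}\Big)\log Q+O_\varepsilon\big(m(\log Q)^{2/3}\big).
$$

For large $m$, not knowing the Hessian multiplies the required lag by $(2/\pi^2+o(1))\log Q$. The leading constant does not depend on $\varepsilon$.

## 5 Conclusion

How far the LNWA frontier can be improved depends on the optimizer. For SGD the available factor is at most $3/2$. With momentum it is of order $\kappa^{4/3}$. A simple fixed family recovers all of this except a factor of order $\log^2\kappa$, and tuning over $N$ candidates reduces the remainder only by order $(\log\log N)^2$.

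## References

- R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. *Annals of Statistics*, 1974.
- W. Bergweiler and A. Eremenko. Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.*, 2015.
- H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
- S. Boixo, E. Knill and R. D. Somma. Eigenpath traversal by phase randomization. *Quantum Information and Computation*, 2009.
- A. Catalan-Tatjer, N. Ajroldi and J. Geiping. Training dynamics impact post-training quantization robustness. *ICLR*, 2026.
- J. S. Chipman, K. R. Kadiyala, A. Madansky and J. W. Pratt. Efficiency of the sample mean when residuals follow a first-order stationary Markoff process. *JASA*, 1968.
- N. Margolus and L. B. Levitin. The maximum speed of dynamical evolution. *Physica D*, 1998.
- A. Ousherovitch and Y. Wang. Terminal shrinkage averaging reveals a schedule-estimator interaction in LLM pretraining. arXiv:2609.25482, 2026.
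- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- S. Samuelson and M. R. Jovanović. Tradeoffs between convergence speed and noise amplification in first-order optimization: the role of averaging. *American Control Conference*, 2024.
- D. Sarason. *Sub-Hardy Hilbert Spaces in the Unit Disk*. Wiley, 1994.
- *Sharp energy limit on suppressing quantum revivals*. arXiv:2612.33926, 2026.
- J. Shen and X. Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.
- A. Suvorikova, D. Dvinskikh, Y. Dorn and A. Gasnikov. When momentum helps Polyak–Ruppert averaging. arXiv:2610.27990, 2026.
- H. Wang, T. Shen, Z. Liu, J. He, D. Zou and Z. Ma. Understanding the weight averaging mechanism in LLM training for post-training quantization. arXiv:2610.05329, 2026.

## Appendix A Theoretical Proofs

### A.1 Setup

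We use three standard facts. For a power series $F$, Cauchy–Schwarz on its coefficients gives the first inequality below. Jensen's inequality gives the second:

$$
\|F\|^2\ge(1-|\zeta|^2)|F(\zeta)|^2\quad(|\zeta|<1),\qquad W(s)\ge s^{m(\boldsymbol w)}\quad(0<s<1).
\tag{3}
$$

With $g=(1-\beta)/(1+\beta)\in[1/(2\kappa),1/\kappa]$, the Yule–Walker equations show that mode $p$ has first autocorrelation $1-p$ and variance

$$
V_p(\boldsymbol e_0)=\frac1{(1+\beta)^2\,g\,p(2-p)}.
\tag{4}
$$

**Lemma A.1 (Low Frequencies Survive).** *If $m(\boldsymbol w)\le m$, then*

$$
|W(e^{i\omega})|\ge\max\Big\{1-m|\omega|,\ \tfrac56\big(1-\tfrac2\pi m|\omega|\big)\Big\}.
$$

*In particular, $|W|^2\ge1/11$ for $|\omega|\le1/m$.*

*Proof.* The first bound follows from $|1-e^{ix}|\le|x|$. The second is the Margolus–Levitin argument. The function $\cos x+\frac2\pi(x+\sin x)-1$ vanishes at $0$ and $\pi$. It rises and then falls on $[0,\pi]$, rises on $[\pi,2\pi]$, and gains 4 over each period. Hence it is nonnegative for $x\ge0$. Averaging it at $x=d|\omega|$ with weights $w_d$ gives $\sqrt{1+4/\pi^2}\,|W|\ge1-\frac2\pi m|\omega|$, and $\sqrt{1+4/\pi^2}<6/5$. ∎

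**Lemma A.2 (From Lag and Noise to PTQ Error).** *If $m(\boldsymbol u)\le\Lambda m(\boldsymbol w)$ with $\Lambda\ge1$, and $V(\boldsymbol u)\le BV(\boldsymbol w)$, then*

$$
\mathcal E_b(\boldsymbol u)\le\max\{4\chi\Lambda^2,B\}\,\mathcal E_b(\boldsymbol w).
$$

*If $m(\boldsymbol w)\le1/4$, then $\mathcal E_b(\boldsymbol e_0)\le4\chi\,\mathcal E_b(\boldsymbol w)$.*

*Proof.* The function $\sqrt{\mathcal B}$ is the norm of an affine function. Since $\boldsymbol G\succeq\boldsymbol I$, its Lipschitz constant is at most $\sqrt{\chi/2}\,\|\boldsymbol v\|_{\boldsymbol G}$. Also $\sqrt{\mathcal B(m)}\ge m\|\boldsymbol v\|_{\boldsymbol G}/\sqrt2$. Thus $\sqrt{\mathcal B(m')}\le(1+\Lambda\sqrt\chi)\sqrt{\mathcal B(m)}$ for $0\le m'\le\Lambda m$, and (1) gives the first claim. If $m(\boldsymbol w)\le1/4$, then $w_0\ge3/4$. So $|W|\ge1/2$ and $V(\boldsymbol e_0)\le4V(\boldsymbol w)$. ∎

The next lemma bounds the noise at high frequencies by the noise that every kernel of a given lag must retain. It is uniform over all stable modes.

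**Lemma A.3 (High-Frequency Noise).** *Let $m\ge\max\{1,m(\boldsymbol w)\}$, $p\in(0,2)$ and $\mathcal H=\{1/m\le|\omega|\le\pi\}$. Then*

$$
\text{(a)}\ \int_{\mathcal H}\frac{\cos^2(\omega/2)}{(m\omega)^2|A_p|^2}\le33\Big(1+\frac\kappa m\Big)V_p(\boldsymbol w),\qquad
\text{(b)}\ \sup_{\mathcal H}\frac{\cos^2(\omega/2)}{|A_p|^2}\le352\,\kappa^2m\,V_p(\boldsymbol w).
$$

*Proof.* Put $x=1-\cos\omega$. Then $\cos^2(\omega/2)=(2-x)/2$ and

$$
|A_p|^2=(1+\beta)^2D,\qquad D=(x-p)^2+g^2x(2-x).
$$

The factor $(1+\beta)^2$ cancels from both claims. Set $x_0=1/(8m^2)$ and $D_0=\max\{p,x_0\}^2+2g^2x_0$. For $|\omega|\le1/(2m)$ we have $x\le x_0$, so $D\le D_0$. By Lemma A.1,

$$
\int\frac{|W|^2}D\ge\frac1{D_0}\int_{|\omega|\le1/(2m)}(1-m|\omega|)^2=\frac7{24\pi mD_0}\ge\frac1{11mD_0}.
\tag{5}
$$

On $\mathcal H$ we have $x\ge11/(24m^2)\ge3x_0$. Also $\int_{\mathcal H}(m\omega)^{-2}\le1/(\pi m)$. Split $\mathcal H$ into two parts.

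*Away from resonance: $|x-p|\ge p/2$.* Here also $|x-p|\ge x/3\ge x_0$. Consequently

$$
\tfrac12(x-p)^2\ge\tfrac18\max\{p,x_0\}^2,\qquad
\tfrac12(x-p)^2+g^2x(2-x)\ge\tfrac19g^2x\ge\tfrac13g^2x_0 .
$$

Adding gives $D\ge D_0/8$. This part contributes at most $8/(\pi mD_0)$ to the integral and $8/D_0$ to the supremum.

*Near resonance: $p/2<x<3p/2$.* If this part is nonempty, then $p>2x_0$ and $D_0=p^2+2g^2x_0$. On it,

$$
\frac{2-x}{2D}\le\frac1{2g^2x},\qquad D_0\le2p+2x_0\le5x.
\tag{6}
$$

So the supremum over all of $\mathcal H$ is at most $8/(g^2D_0)$. With (5) and $1/g\le2\kappa$, this proves (b).

Let $I$ be the contribution of this part to the integral. By (4) and the value of the first autocorrelation, $\int(2-x)/D=1/(gp)$. Since $\omega^2\ge2x>p$, we get $I\le1/(2m^2gp^2)$. By (6), also $I\le1/(6\pi mg^2x_0)$. Applying one bound to each term of $D_0$ gives

$$
ID_0\le\frac\kappa{m^2}+\frac1{3\pi m}.
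$$

The whole integral is therefore at most $(3+\kappa/m)/(mD_0)$, and (5) proves (a). ∎

For the lower bounds, put $r=\sqrt\beta$. For $\varphi\in(0,\pi)$, the *resonant mode at $\varphi$* is the stable mode with $A_p(z)=(1-re^{i\varphi}z)(1-re^{-i\varphi}z)$. Write $\bar V_\varphi=V_p/V_p(\boldsymbol e_0)$ for its normalized noise.

**Lemma A.4 (Resonant Modes).** *Every kernel satisfies*

$$
\tfrac12|W(re^{i\varphi})|^2\le\bar V_\varphi(\boldsymbol w)\le|W(e^{i\varphi})|^2+4m(\boldsymbol w)/\kappa .
$$

*Proof.* Let $\zeta=re^{i\varphi}$. Then $|A_p(\zeta)|=(1-\beta)|1-\zeta^2|$, and (4) reads $V_p(\boldsymbol e_0)^{-1}=(1-\beta)|1-\zeta^2|^2$. Applying (3) to $W/A_p$ gives $\bar V_\varphi(\boldsymbol w)\ge|W(\zeta)|^2/(1+\beta)$.

The autocorrelation at distance $t\ge0$ is $\varrho(t)=r^t(\cos\varphi t+g\cot\varphi\,\sin\varphi t)$. Indeed, this sequence obeys the recursion of the mode and starts with $1,\,1-p$. Hence $|\varrho(t)-\cos\varphi t|\le(1-r+g)t\le2t/\kappa$. Substitute this in $\bar V_\varphi=\sum_{d,e}w_dw_e\varrho(|d-e|)$ and use $\sum_{d,e}w_dw_e|d-e|\le2m(\boldsymbol w)$. ∎

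**Lemma A.5 (A Stopband Costs Lag).** *Let $\beta\ge1/2$. Suppose $|U(re^{i\omega})|\le e^{-n}$ on a measurable set $\mathcal S$ bounded away from $0$. Then*

$$
m(\boldsymbol u)\ge\Big(n-\frac{m(\boldsymbol u)}\kappa\Big)\int_{\mathcal S}\frac1{1-\cos\omega}.
$$

*Proof.* Write $L=m(\boldsymbol u)$, and assume $n'=n-L/\kappa>0$. The kernel $\tilde U(z)=U(rz)/U(r)$ has lag at most $L$, because $r^d$ decreases in $d$. By (3) and $\log(1/r)\le1/\kappa$, we have $|\tilde U|\le e^{-n'}$ on $\mathcal S$. Elsewhere $|\tilde U|\le1$. Let $P_s(\omega)=(1-s^2)/|1-se^{i\omega}|^2$ be the Poisson kernel. By (3) and subharmonicity,

$$
L\log s\le\log\tilde U(s)\le\int P_s\log|\tilde U|\le-n'\int_{\mathcal S}P_s .
$$

Divide by $1-s$ and let $s\uparrow1$. ∎

### A.2 Constant gap for SGD

*Proof of Theorem 4.1.* By (1), it suffices to compare $V_p$ in each mode. The case $m=m(\boldsymbol w)=0$ is trivial. Put

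$$
\rho=1-p\in[0,1),\qquad K=\frac{1+\rho}{1-\rho},\qquad J=2m+1,\qquad \bar V=(1-\rho^2)V_p .
$$

Then $\bar V(\boldsymbol w)=\int|W|^2P_\rho$.

*Every kernel.* We have $\bar V(\boldsymbol w)=KR(\boldsymbol y)$, where $Y=W\cdot(1-\rho)/(1-\rho z)$ is a kernel of lag $m+(K-1)/2$. The density $\psi(t)=y_{\lfloor t\rfloor}$ on $[0,\infty)$ has mean $a=m+K/2$. By Cauchy–Schwarz,

$$
2a\le\int_0^\infty\psi(t)(3a-t)_+\,dt\le\sqrt{9a^3R(\boldsymbol y)}.
$$

Therefore

$$
\bar V(\boldsymbol w)\ge\frac89\cdot\frac K{K+2m}.
\tag{7}
$$

*EMA.* Since $|E_m|^2=P_s/J$ with $s=(J-1)/(J+1)$,

$$
\bar V(\boldsymbol w^{\rm EMA})=\frac1J\cdot\frac{1+s\rho}{1-s\rho}=\frac{JK+1}{J(J+K)}\le\frac K{K+2m}.
$$

The last step is equivalent to $(J-1)(K-1)\ge0$. With (7), this gives the factor $9/8$.

For sharpness, take $\rho=0$ and $\boldsymbol v=\boldsymbol\mu_T=\boldsymbol0$. EMA has $JR=1$. WMA, given by $w_d=2(M-d)/(M(M+1))$ for $d<M$, has $JR=2(2M+1)^2/(9M(M+1))\to8/9$.

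*LNWA.* The kernel is affine on a prefix of length $q\ge2$. With $t=(q-1)/2-m\ge0$,

$$
R=\frac1q+\frac{12t^2}{q(q^2-1)}\le\frac1{q-2t}=\frac1J,
$$

because $6t(q-2t)\le3q^2/4\le q^2-1$. Thus its squared transfer function is at most 1 and has integral at most $1/J$. As $P_\rho$ is nonincreasing in $|\omega|$,

$$
\bar V(\boldsymbol w^{\rm LNWA})\le\int_{|\omega|\le\pi/J}P_\rho=\frac2\pi\arctan\Big(K\tan\frac\pi{2J}\Big)\le\frac2\pi\arctan\frac{\pi y}2,\qquad y=\frac K{2m}.
$$

Here we used $\sin\frac\pi{2J}\le\frac\pi{2J}$ and $\cos\frac\pi{2J}\ge1-\frac1J$.

The function $\frac{4y}{3(1+y)}-\frac2\pi\arctan\frac{\pi y}2$ vanishes at $0$. Its derivative has the sign of $(\pi^2/3-1)y^2-2y+1/3$. Its only interior local minimum is at $y=0.649\ldots$, where its value is $0.018\ldots>0$. So $\bar V(\boldsymbol w^{\rm LNWA})\le\frac43K/(K+2m)$, and (7) gives the factor $3/2$. ∎

### A.3 Gap of monotone kernels

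*Proof of Theorem 4.2.* Let $W(z)=Y(z^\ell)$ belong to $\mathcal D$, with lag $m$. We use the identity behind the Eneström–Kakeya theorem,

$$
(1-z)Y(z)=y_0-\sum_{d\ge1}(y_{d-1}-y_d)z^d .
$$

It gives $(1-t)Y(t)\ge(1-|t|)Y(|t|)$ for real $|t|<1$. Taking $t=(-s)^\ell$ with $0<s<1$, and using (3),

$$
W(-s)\ge\frac{1-s}{1+s}W(s)\ge\frac{1-s}{1+s}s^m .
$$

For $s\in[\sqrt\beta,1)$, consider the stable mode $A_p(z)=(1+sz)(1+\beta z/s)$. Its coefficients are positive, so $W^\circ=A_pL_q/A_p(1)$ is a kernel. It has lag below $(q+1)/2$, and $V_p(\boldsymbol w^\circ)=1/(qA_p(1)^2)$. Since $A_p(-s)=(1-s^2)/\kappa$, applying (3) to $W/A_p$ at $\zeta=-s$ yields

$$
\frac{V_p(\boldsymbol w)}{V_p(\boldsymbol w^\circ)}\ge q\kappa^2s^{2m}(1-s)\frac{(1+\beta/s)^2}{1+s}.
\tag{8}
$$

*Parts (i) and (ii).* Taking $s=\sqrt\beta$ proves (i). For (ii), take $s=1-1/q\ge\sqrt\beta$. The last fraction in (8) is at least 1. Since $q\ge4$, we also have $s^{2m}\ge(1-1/q)^{q+1}\ge(3/4)^5>1/5$.

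*Lower bound in (iii).* Use the mode of (i), with $V=A_p(1)^2V_p$ and $\mathcal B(m)=m^2/\kappa$. Since $\log(1/\beta)\le1.4/\kappa$, every $\boldsymbol w\in\mathcal D$ satisfies

$$
\mathcal E_b(\boldsymbol w)\ge\frac{m^2}\kappa+\kappa\beta^m\ge\frac{m^2}\kappa+\kappa-1.4m\ge\frac\kappa2 .
$$

For $q=\lceil\kappa^{1/3}\rceil$, we have $\mathcal E_b(\boldsymbol w^\circ)\le q^2/\kappa+1/q\le5\kappa^{-1/3}$.

*Upper bound in (iii).* Now let $\boldsymbol w$ be arbitrary. By Lemma A.2 we may assume $m(\boldsymbol w)\ge1/4$. Put $m=\max\{1,m(\boldsymbol w)\}$, and choose an even $q\in[m\kappa^{2/3},3m\kappa^{2/3}]$. Then $L_q(z)=\frac{1+z}2L_{q/2}(z^2)$ and $\|L_{q/2}(z^2)\|^2=2/q$. Use Lemma A.1 for $|\omega|\le1/m$ and Lemma A.3(b) elsewhere. For every mode,

$$
\|L_q/A_p\|^2\le\big(11+704\kappa^2m/q\big)V_p(\boldsymbol w)\le715\,\kappa^{4/3}V_p(\boldsymbol w).
$$

The lag of $L_q$ is at most $6\kappa^{2/3}m(\boldsymbol w)$. Lemma A.2 completes the proof. ∎

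### A.4 Optimal gap of a tuned family

We first construct the competitor. A short low-pass kernel makes the response at all target frequencies small. A long tail of very small mass then cancels what remains.

**Lemma A.6 (Many Zeros at Logarithmic Lag).** *Let $\varphi_1,\dots,\varphi_k\in[\pi/2,\pi)$. Suppose the $2k$ points $\pm\varphi_j$ have pairwise circular distance at least $\pi/(4k)$. Then some finitely supported kernel of lag at most $9+3\log_2k$ satisfies $W(e^{i\varphi_j})=0$ for all $j$.*

*Proof.* Put $\varphi_{-j}=-\varphi_j$, and let indices range over $\pm1,\dots,\pm k$. Set

$$
M=16k^2,\qquad \ell=\lceil\log_2(128k^3)\rceil,\qquad Z(z)=\Big(\frac{1+z}2\Big)^{2\ell}.
$$

Consider the linear system in the unknowns $a_j$:

$$
\sum_ja_jL_M(e^{i(\varphi_t-\varphi_j)})=-MZ(e^{i\varphi_t})-L_M(e^{i\varphi_t})\qquad\text{for all }t.
\tag{9}
$$

We have $|L_M(e^{ix})|\le\pi/(M|x|)$ for $0<|x|\le\pi$. So the matrix has unit diagonal, and its other entries have modulus at most $1/(4k)$. It is therefore invertible, with inverse of $\ell_\infty$ operator norm at most 2.

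Since $|Z(e^{i\varphi_t})|\le2^{-\ell}$, each term on the right of (9) has modulus at most $1/(8k)$. Hence $|a_j|\le1/(2k)$. Uniqueness of the solution gives $a_{-j}=\overline{a_j}$. It follows that

$$
y_d=M^{-2}\Big(1+\sum_ja_je^{-i\varphi_jd}\Big)\in[0,2M^{-2}]\qquad(0\le d<M).
$$

The polynomial $Z(z)+\sum_dy_dz^d$ has nonnegative coefficients and vanishes at every $e^{i\varphi_t}$, by (9). At $z=1$ its value is at least 1 and its derivative is at most $\ell+1\le9+3\log_2k$. Normalizing it gives the kernel. ∎

*Proof of Theorem 4.3, lower bound.* Let $\mathcal F$ have size at most $N$. Put

$$
k=\lceil\log_2N\rceil+2,\qquad \bar m=9+3\log_2k\le C\log\log(16N).
$$

Every gap is at least 1. We may therefore assume that $\kappa$ exceeds a large absolute constant and that $k\le\kappa^{1/4}$, since otherwise the claimed bound is a constant. It suffices to show $\operatorname{Gap}(\mathcal F)\ge c(\log\kappa)^2/\bar m^2$.

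*Step 1: a short kernel suppresses few frequencies.* For a kernel $\boldsymbol u$ of lag at most $\log\kappa$, let

$$
\mathcal S(\boldsymbol u)=\{\varphi\in[\pi/2,\pi]:|U(re^{i\varphi})|\le\kappa^{-1/4}\}.
$$

Apply Lemma A.5 to this set together with its reflection, with $n=\frac14\log\kappa$. Since $m(\boldsymbol u)/\kappa\le n/2$ and $1-\cos\varphi\le2$, its Lebesgue measure satisfies

$$
|\mathcal S(\boldsymbol u)|\le16\pi\,m(\boldsymbol u)/\log\kappa .
$$

*Step 2: choose resonances that defeat all short candidates.* Put $\Delta=\pi/(4k)$. Draw $\varphi_1,\dots,\varphi_k$ independently, with $\varphi_j$ uniform on

$$
\mathcal I_j=\big[\tfrac\pi2+(2j-2)\Delta,\ \tfrac\pi2+(2j-1)\Delta\big].
$$

Every outcome satisfies the hypothesis of Lemma A.6. By the AM–GM inequality,

$$
\Pr\big[\varphi_j\in\mathcal S(\boldsymbol u)\text{ for all }j\big]=\prod_j\frac{|\mathcal S(\boldsymbol u)\cap\mathcal I_j|}\Delta\le\Big(\frac{|\mathcal S(\boldsymbol u)|}{k\Delta}\Big)^k\le\Big(\frac{64\,m(\boldsymbol u)}{\log\kappa}\Big)^k .
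$$

Let $i_*$ be the largest integer with $2^{i_*+1}\le(\log\kappa)/128$. Sum this probability over the dense subsets of octaves $0,\dots,i_*$. The total is at most $N\sum_{t\ge1}2^{-tk}\le2N2^{-k}<1$. Fix an outcome for which none of these events occurs.

By $1/\kappa$-density, each member of those octaves has $|U(re^{i\varphi_j})|\ge\kappa^{-1/4}-\kappa^{-1}\ge\kappa^{-1/4}/2$ for some $j$. Every other member has lag at least $2^{i_*+1}-1\ge(\log\kappa)/512$.

*Step 3: compare errors.* Take $V=\sum_{j=1}^k\bar V_{\varphi_j}$ and $\mathcal B(m)=4km^2/\kappa$. By Lemma A.4, the kernel of Lemma A.6 has error at most $8k\bar m^2/\kappa$. By Step 2 and Lemma A.4, every $\boldsymbol u\in\mathcal F$ has

$$
\mathcal E_b(\boldsymbol u)\ge\min\Big\{\frac{\kappa^{-1/2}}8,\ \frac{4k}\kappa\Big(\frac{\log\kappa}{512}\Big)^2\Big\}.
$$

As $k\le\kappa^{1/4}$, the ratio of errors is at least $c(\log\kappa)^2/\bar m^2$. ∎

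For the upper bound, we approximate the competitor coarsely and deepen its near-zeros by taking a convolution power.

*Proof of Theorem 4.3, upper bound.* Put $\Lambda=1+\log\kappa/\log\log(16N)$ and $K=\lfloor(\log N)^{1/4}\rfloor$. Suppose first that $K\ge196$. Fix $m\ge1$ and a kernel $\boldsymbol w$ of lag at most $m$.

*Step 1: round the competitor.* Let $h=\max\{1,\lfloor m/K^2\rfloor\}$, and apply three operations.

1. Move all mass at ages above $Km$ to age 0. This moves mass at most $1/K$.
2. Round each age down to a multiple of $h$. At most $Km/h\le2K^3$ positive ages remain possible.
3. Round the masses at positive ages down to multiples of $K^{-4}$, moving the excess to age 0. This moves mass at most $2/K$.

The result $\boldsymbol y$ has lag at most $m$. As $\boldsymbol w$ varies, it ranges over a set $\mathcal Y_m$ of at most $(K^4+1)^{2K^3}\le e^{K^4}\le N$ kernels. For $|\omega|\le K/m$,

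$$
|Y-W|\le\frac2K+(h-1)|\omega|+\frac4K\le\frac7K .
$$

Since $14/K\le K^{-1/2}$, either $|Y|\le2|W|$ or $|Y|\le K^{-1/2}$. With $j=\lceil\log\kappa/\log K\rceil$ and $|Y|\le1$, we obtain

$$
|Y|^{2j}\le4|W|^2+1/\kappa\qquad(|\omega|\le K/m).
\tag{10}
$$

*Step 2: remove the remaining frequencies.* Let $\ell=\lceil\log_2\kappa\rceil$ and define

$$
U(z)=Y(z)^j\,E_{2m/K}(z)^\ell\,E_{2m}(z)\,\frac{1+z}2 .
\tag{11}
$$

Its lag is at most $(j+2\ell/K+3)m\le C\Lambda m$. We have

$$
|E_a|^2=\big(1+4a(1+a)\sin^2(\omega/2)\big)^{-1}\le\big(1+(a\omega/2)^2\big)^{-1}.
$$

So $|E_{2m/K}|^{2\ell}\le1/\kappa$ for $|\omega|\ge K/m$, and $|E_{2m}|^2\le(m\omega)^{-2}$. Together with (10), this gives

$$
|U|^2\le4|W|^2+\frac{\cos^2(\omega/2)}{\kappa(m\omega)^2}\qquad(|\omega|\ge1/m).
\tag{12}
$$

If $\lfloor(\log N)^{1/4}\rfloor<196$, use (11) with $K=1$ and the single choice $Y=1$. Then (12) still holds, and the lag is $O(m\log\kappa)=O(\Lambda m)$.

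In both cases, Lemmas A.1 and A.3(a) give, for every mode,

$$
V_p(\boldsymbol u)\le\Big(11+\frac{33}\kappa\Big(1+\frac\kappa m\Big)\Big)V_p(\boldsymbol w)\le61\,V_p(\boldsymbol w).
$$

*Step 3: assemble the family.* Take $\boldsymbol e_0$ and all kernels (11) for $m=2^i$, $i\ge0$. Choose $i_0\ge1$ with $2^{i_0}=O(\Lambda)$ such that their lags are at most $2^{i_0}m$. Delay each kernel of scale $2^i$ by an integer so that it lies in octave $i+i_0$. A delay does not change any $V_p$. Each octave now has at most $N$ members.

If $m(\boldsymbol w)\le1/4$, use $\boldsymbol e_0$. Otherwise choose $m=2^i\in[m(\boldsymbol w),4m(\boldsymbol w)]$ and use the member constructed from $\boldsymbol w$. Lemma A.2 bounds the ratio of errors by $C\chi\Lambda^2$. ∎

### A.5 Lag of a universal kernel

Put $\Omega_0=\pi/(2m)$.

*Proof of Theorem 4.4, lower bound.* For $\varphi\in[\Omega_0,\pi)$, choose $j\ge1$ with $\pi/(j+1)\le\varphi<\pi/j$. Then $j+1\le2m$.

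Consider the uniform kernels on $\{0,j+1\}$ and on $\{1,\dots,j\}$. Both are symmetric about $(j+1)/2$, so their transfer functions at $e^{i\varphi}$ become real after multiplication by $e^{-i(j+1)\varphi/2}$. The first value is $\cos((j+1)\varphi/2)\le0$. The second is positive, since $(j-1)\varphi/2<\pi/2$. Some mixture therefore vanishes at $e^{i\varphi}$ and has lag at most $m$.

If $\boldsymbol u$ satisfies (2), Lemma A.4 now gives $|U(re^{i\varphi})|^2\le8(1+\varepsilon)/Q$ for $\Omega_0\le|\varphi|<\pi$. For this set, the integral in Lemma A.5 equals $\frac1\pi\cot\frac\pi{4m}\le m$. Hence

$$
m(\boldsymbol u)\ge\frac1{1+1/Q}\cdot\frac1{2\pi}\cot\Big(\frac\pi{4m}\Big)\log\frac Q{8(1+\varepsilon)} .\qquad∎
$$

The upper bound starts from the classical minimum-phase filter. For $n>0$ and $0<\Omega<\pi$, let

$$
F(z)=\exp\Big(-n\Big(1-\frac\Omega\pi\Big)+\frac{2n}\pi\sum_{j\ge1}\frac{\sin j\Omega}jz^j\Big).
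$$

Then $|F|=e^{-n(1-\Pi)}\le1$ in the disk, where $\Pi$ is the Poisson integral of the indicator of $[-\Omega,\Omega]$. Differentiation gives

$$
(1-2z\cos\Omega+z^2)F'(z)=\alpha JF(z),\qquad\alpha=2-2\cos\Omega,\quad J=\frac n\pi\cot\frac\Omega2 .
\tag{13}
$$

The function $F$ is analytic at 1, with $F(1)=1$ and $F'(1)=J$. Its coefficients can be negative, so it need not be an averaging kernel.

The work of Bergweiler and Eremenko (2015) suggests that imposing positivity should cost nothing at leading order. We prove the statement we need directly. The norm estimate in the proof is standard in de Branges–Rovnyak theory (Sarason, 1994).

**Lemma A.7 (Two Summations Restore Positivity).** *All Taylor coefficients of $F(z)/(1-z)^2$ are positive.*

*Proof.* Write $F=\sum_jf_jz^j$ and $S_j=\sum_{i\le j}f_i$. We must show $\sum_{j\le d}S_j>0$ for each $d\ge0$.

Put $y_j=jf_j$ and $y_{-1}=0$. By (13), $y_{j+1}-2y_j+y_{j-1}=\alpha(J-j)f_j$. Summing gives

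$$
y_{j+1}-y_j=\alpha\sum_{i\le j}(J-i)f_i .
$$

Since $f_0>0$, induction yields $f_j>0$ for $j\le J+1$. This settles $d\le J$.

For $0<t<1$, expand the square and use $|F|\le1$ together with the reproducing property of $(1-tz)^{-1}$. This gives

$$
\Big\|\frac{1-F(t)F(z)}{1-tz}\Big\|^2\le\frac{1-2F(t)^2+F(t)^2}{1-t^2}\longrightarrow J\qquad(t\uparrow1).
$$

The $j$th coefficient on the left tends to $1-S_j$. By Fatou's lemma, $\sum_j(1-S_j)^2\le J$. As $(1-S_j)^2\ge1-2S_j$, we get $2\sum_{j\le d}S_j\ge d+1-J>0$ for $d>J$. ∎

*Proof of Theorem 4.4, upper bound.* Let $0<\delta\le1/3$, and set

$$
\Omega=(1-2\delta)\Omega_0,\qquad\tau=\frac{\delta^2}m,\qquad s=\frac1{1+\tau},\qquad n=\frac{\log(33(1+Q)/\delta)}{2(1-\delta)} .
$$

By Lemma A.7,

$$
U(z)=\frac{1+z}2\cdot\frac{F(sz)}{F(s)}\cdot\frac{(1-s)^2}{(1-sz)^2}
$$

is a kernel. By (13), $sF'(s)/F(s)=\alpha Js/((1-s)^2+\alpha s)\le J$. Therefore

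$$
m(\boldsymbol u)\le J+2m/\delta^2+1/2 .
\tag{14}
$$

We bound the last two factors of $U$. For the last,

$$
\frac{(1-s)^2}{|1-se^{i\omega}|^2}\le\frac{(1-s)^2}{4s\sin^2(\omega/2)}\le\frac{5\delta^4}{2(m\omega)^2}.
\tag{15}
$$

The middle factor has modulus $\exp(-n[\Pi(s)-\Pi(se^{i\omega})])$. This is at most 1, because $P_s$ is even and decreasing in $|\omega|$. Moreover,

$$
\int_{|\omega|\ge t}P_s\le\frac{1-s^2}{2\pi s}\cot\frac t2\le\frac{2\tau}{\pi t},
$$

which is at most $\delta/2$ for $t=\delta\Omega_0$. Since $\Omega\ge\delta\Omega_0$, we get $\Pi(s)\ge1-\delta/2$. Similarly, $\Pi(se^{i\omega})\le\delta/2$ for $|\omega|\ge(1-\delta)\Omega_0$. On that set the middle factor is at most $e^{-n(1-\delta)}$.

Now let $m(\boldsymbol w)\le m$, and consider three frequency ranges.

- For $|\omega|\le\delta/m$, Lemma A.1 gives $|U|\le1\le|W|/(1-\delta)$.
- For $\delta/m\le|\omega|\le(1-\delta)\Omega_0$, (15) and Lemma A.1 give $|U|\le\frac52\delta^2\le\frac56\delta\le|W|$.
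- For $|\omega|\ge(1-\delta)\Omega_0\ge1/m$, we have $|U|^2\le e^{-2n(1-\delta)}\cos^2(\omega/2)/(m\omega)^2$.

By Lemma A.3(a) and the choice of $n$, every mode satisfies

$$
V_p(\boldsymbol u)\le\big((1-\delta)^{-2}+\delta\big)V_p(\boldsymbol w).
$$

Take $\delta=(\log Q)^{-1/3}$. Then (2) holds for all large $Q$. Since $\cot(\Omega/2)=\cot\frac\pi{4m}+O(\delta m)$, the bound (14) becomes $\frac1{2\pi}\cot(\frac\pi{4m})\log Q+O(m(\log Q)^{2/3})$. ∎

## Appendix B Key Assumptions and Limitations

**Training model.** The results assume a quadratic loss, stationary additive noise and constant mean progress. They concern convex scalar kernels and heavy-ball momentum. We prove nothing about AdamW and report no experiments. The hard instances can be taken to have the same isotropic covariance at every checkpoint, as in Wang et al., so the separations come from temporal correlation.

**Windows.** All competitors in the lower bounds have finite support. EMA and the kernels built in Sections A.4 and A.5 for the upper bounds have geometric tails. Truncating and renormalizing them approximates their lag and error arbitrarily well on each instance.

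**Quantization model.** The objective is the idealized PTQ error of Definition 3.2. The hard instances take $\boldsymbol\mu_T=\boldsymbol0$, which removes the kernel-independent term $\gamma_b\|\boldsymbol\mu_T\|_2^2$. When that term dominates, ratios of total error are smaller, although the noise comparisons are unchanged. All upper bounds hold for every $\boldsymbol\mu_T$.

**Constants.** The factor $9/8$ at equal lag and the leading constant of Theorem 4.4 are sharp. Theorems 4.2(iii) and 4.3 are sharp in order at fixed precision. Their constants are not optimized, and those of Theorem 4.3 are too loose to give numerical guidance at $\beta=0.9$. We do not claim that $3/2$ is the best constant for LNWA under SGD.
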